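# Nearly Tight Size Bounds for Formulations of Multiechelon Lot Sizing with Intermediate Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uncapacitated lot sizing over $n$ periods in a serial system with a fixed number $m\ge2$ of echelons, each with its own external demand. For unit demands, we prove that every linear extended formulation of the convex hull has at least $n^{m+1-o(1)}$ inequalities, which matches the exponent of the best known formulation. We then go below this bound by keeping only the setups and the total variable cost. For integer demands with total at most $D$ and given integer unit costs of magnitude at most $C$, we construct an exact formulation of size $O(n^m\log^2 n\log C\log D)$, and we show that the exponent $m$ cannot be lowered. We also solve the problem in $O(n^m)$ arithmetic operations. Finally, for positive demands, we prove the conjecture of Zhang, Küçükyavuz, and Yaman that their two-echelon inequalities describe the two-echelon, three-period convex hull.

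*Subject classifications:* lot sizing; multiechelon; extended formulation; extension complexity; valid inequalities.

## 1. Introduction

A plant that feeds an assembly line may also sell its output as spare parts, and a warehouse that supplies stores may also ship to online customers. Each stage of such a system covers its own demand together with the orders of the next stage, and each order carries a fixed charge. The basic model is the $m$-echelon uncapacitated lot-sizing problem in series with intermediate demands ($m$-ULS). It appears once per item in larger planning models, where a small and strong formulation matters as much as a fast algorithm.

The single-echelon problem goes back to Wagner and Whitin (1958). Its convex hull was described by Barany et al. (1984), and it can be solved in $O(n\log n)$ time (see, e.g., Wagelmans et al. 1992). When only the last echelon has demand, Zangwill (1969) gives a polynomial algorithm for all $m$, and Melo and Wolsey (2010) reach $O(n^2\log n)$ for $m=2$.

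Zhang, Küçükyavuz, and Yaman (2012) allow intermediate demands. For 2-ULS they give an $O(n^4)$ algorithm and a tight extended formulation of size $O(n^4)$. They introduce the two-echelon inequalities and show that the multicommodity formulation, of size $O(n^2)$, implies them. They observe that neither is tight for $n=4$, and they conjecture that the inequalities suffice for $n=3$.

Ahmed et al. (2016) study the more general concave-cost flow problem on a grid. The closest later work is that of Zhao and Zhang (2020), who generalize the inequalities and prove that $m$-ULS is NP-hard when $m$ is part of the input. For fixed $m$, their $O(n^m\log n)$ algorithm and their tight formulation of size $O(n^{m+1})$ are, to our knowledge, the best available.

In this paper, we determine the worst-case size of exact formulations of $m$-ULS up to a factor $n^{o(1)}$, for every fixed $m\ge2$. Table 1 summarizes the bounds.

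**Table 1.** Bounds for fixed $m$. Both lower bounds are unconditional and are proved for unit demands.

| | Zhang et al. ($m=2$) | Zhao and Zhang | This paper |
|---|---|---|---|
| Formulation of the convex hull | $O(n^4)$ | $O(n^{m+1})$ | at least $n^{m+1-o(1)}$ |
| Exact formulation in setups and variable cost | $O(n^4)$ | $O(n^{m+1})$ | $O(n^m\log^2n\log C\log D)$ for integer data; at least $n^{m-o(1)}$ for some costs |
| Running time | $O(n^4)$ | $O(n^m\log n)$ | $O(n^m)$ |

In §2, we give the algorithm and the smaller formulation. In §3, we prove the three-period conjecture for positive demands and construct new valid inequalities for unit demands. In §4, we show that no small formulation implies the new inequalities. The longer proofs are in the appendices.

### 1.1. Mathematical Model

Let $[i,j]=\{i,\dots,j\}$. Echelon $k\in[1,m]$ has demand $d^k_t\ge0$ in period $t\in[1,n]$, and $d^k_{tl}=\sum_{j=t}^l d^k_j$. Let $x^k_t$ be the order quantity and $y^k_t$ the setup variable, with $x^{m+1}=0$. The feasible set $\mathcal S$ is defined by the following constraints for all $k$ and $t$:

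$$s^k_t:=\sum_{j=1}^t\big(x^k_j-x^{k+1}_j-d^k_j\big)\ge0,\qquad s^k_n=0,\tag{1}$$

$$0\le x^k_t\le\Big(\sum_{j\ge k}d^j_{tn}\Big)y^k_t,\qquad y^k_t\in\{0,1\}.\tag{2}$$

The problem is to minimize $c\cdot x+f\cdot y$ over $\mathcal S$, where $f\ge0$. Linear holding costs are absorbed into $c$ through (1). Besides $\operatorname{conv}(\mathcal S)$, we study the *setup–cost polyhedron*

$$\mathcal Q(c)=\{(y,\theta):\ \theta\ge c\cdot x\text{ for some }(x,y)\in\operatorname{conv}(\mathcal S)\}.$$

Minimizing $\theta+f\cdot y$ over $\mathcal Q(c)$ solves $m$-ULS for every $f$.

An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it. Our upper bounds count all variables and constraints. Our lower bounds count only inequalities. Throughout, $m\ge2$ is fixed, and implied constants may depend on it.

## 2. Dynamic Programming and Reformulation

### 2.1. A Path Representation

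Consider the acyclic network whose nodes are the vectors $v\in[1,n+1]^m$ with $v_1\le\dots\le v_m$. A node is a *source* if $d^k_{1,v_k-1}=0$ for all $k$. The *sink* is $(n+1,\dots,n+1)$.

A *$k$-arc* joins two nodes that differ only in coordinate $k$, which it raises from some $t$ to some $t'>t$. The arc sets $y^k_t=1$ and adds $d^k_{t,t'-1}$ to $x^j_{v_j}$ for each $j\le k$. Adding these contributions along a source–sink path gives a *path point* $(x,y)$.

**Lemma 1.** *A point $(x,y)$ belongs to $\operatorname{conv}(\mathcal S)$ if and only if $y'\le y\le\mathbf 1$ for some convex combination $(x,y')$ of path points.*

*Proof.* A path serves each demand exactly once, through orders in periods $v_1\le\dots\le v_k$ that are no later than its due date. Each period $v_j$ used in this way is eventually left by a $j$-arc, so it has a setup. Hence path points lie in $\mathcal S$. Sufficiency follows because $\mathcal S$ is closed under raising entries of $y$ to 1.

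For necessity, fix a binary $y$. The feasible $x$ form an uncapacitated single-source flow polytope, whose extreme points satisfy $s^k_{t-1}x^k_t=0$ (Zangwill 1968). Take such an $x$, and let $T^k=\{t:x^k_t>0\}\cup\{n+1\}$. Every withdrawal from echelon $k$ is then supplied by the latest order in $T^k$ that is not after it.

Start at the source $(\min T^1,\dots,\min T^m)$, and put $v_{m+1}=n+1$. Call $k$ eligible if $v_k\le n$ and the successor of $v_k$ in $T^k$ is at most $v_{k+1}$. The largest $k$ with $v_k\le n$ is always eligible. Repeatedly advance the smallest eligible coordinate $k$ to its successor. By minimality, at that moment each $v_j$ with $j<k$ is the latest element of $T^j$ not after $v_{j+1}$. The path therefore reproduces $x$, with setups $y'\le y$. □

Representations of this kind are known (Melo and Wolsey 2010, Zhao and Zhang 2020). The network has $O(n^m)$ nodes and $O(n^{m+1})$ arcs. Using one flow variable per arc, as in Eppen and Martin (1987), recovers the known $O(n^{m+1})$ bound for $\operatorname{conv}(\mathcal S)$. Lemma 1 also shows that the extreme points of $\operatorname{conv}(\mathcal S)$ are integral when the demands are.

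A *$k$-chain* is a maximal set of nodes that agree outside coordinate $k$. We ignore chains with one node. There are $O(n^{m-1})$ chains, and we index the nodes of a $k$-chain by $v_k$, which ranges over an interval. On such a chain $P=\sum_{j<k}c^j_{v_j}$ is constant. With $D_t=d^k_{1,t-1}$, the arc from $t$ to $t'$ costs

$$f^k_t+(P+c^k_t)(D_{t'}-D_t).\tag{3}$$

### 2.2. A Faster Recursion

Costs of the form (3) are usually handled with a lower envelope and one binary search per node (Wagelmans et al. 1992). All $k$-chains share the same slopes, so one table can replace these searches.

**Lemma 2.** *Let slopes $c_1,\dots,c_n$ be given. After $O(n^2)$ preprocessing, the following task takes $O(N)$ time for any $N$ consecutive periods. The lines $\xi\mapsto a_t+c_t\xi$ are inserted in order of $t$, with intercepts revealed one at a time. After each insertion, their minimum is evaluated at a given point, and these points are nondecreasing.*

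*Proof.* Rank the periods by slope, breaking ties arbitrarily, and let $r_t$ be the rank of $t$. For $a\in[0,n+1]$, let $\operatorname{next}(t,a)$ be the first period after $t$ whose rank lies strictly between $r_t$ and $a$, or $\infty$ if there is none. For fixed $t$ these values are running minima as $a$ moves away from $r_t$. The table therefore takes $O(n^2)$ time.

Keep the ranks of the pieces of the lower envelope in a sorted doubly linked list, with sentinels $0$ and $n+1$. Call the open interval between two consecutive entries a *gap*. Suppose we know the gap containing $r_t$. The standard envelope update then either discards line $t$, or inserts it and deletes consecutive neighbors. It takes constant time plus constant time per deletion.

To find that gap, give each of the $N$ periods a memory cell and maintain this invariant: *each gap is stored in the cell of the first unprocessed period whose rank it contains, if there is one.* Initially $(0,n+1)$ is stored in the first cell. At step $t$, cell $t$ holds the required gap $(a,b)$.

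- If line $t$ is discarded, store $(a,b)$ in cell $\min\{\operatorname{next}(t,a),\operatorname{next}(t,b)\}$.
- If it is inserted with final neighbors $a'$ and $b'$, store $(a',r_t)$ in cell $\operatorname{next}(t,a')$ and $(r_t,b')$ in cell $\operatorname{next}(t,b')$.

Writes beyond the last period are skipped. All other gaps are unchanged and disjoint from these, so the invariant is preserved.

For the evaluations, keep a pointer to the piece just to the right of the last evaluation point. After an insertion, this is either the old piece or the new line. Then advance the pointer to the next evaluation point. Each insertion creates at most two breakpoints, and the pointer passes each breakpoint at most once. □

**Theorem 3.** *For fixed $m\ge2$, $m$-ULS can be solved in $O(n^m)$ arithmetic operations.*

*Proof.* By Lemma 1, it suffices to compute the shortest distance $G(v)$ from the sources to every node $v$. All nodes are reachable from the source $(1,\dots,1)$. Process them in lexicographic order, with one envelope per chain.

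When $G(v)$ is known at a nonfinal node $t$ of a $k$-chain, insert the line with slope $c^k_t$ and intercept $G(v)+f^k_t-(P+c^k_t)D_t$. By (3), the envelope value at $D_{t+1}$ plus $PD_{t+1}$ is the least cost of entering node $t+1$ by a $k$-arc. Each $G(v)$ is the minimum of at most $m$ such values, and of $0$ if $v$ is a source.

Lemma 2 gives total time $O(n^2+n^m)$. An optimal path is recovered from the minimizing lines. □

### 2.3. A Smaller Exact Formulation

The only term of (3) that couples the two ends of an arc is the product $c^k_tD_{t'}$. We represent its total without arc variables. We use the theorem of Goemans (2015) that the permutahedron, the convex hull of all permutations of $(1,\dots,N)$, has an extended formulation of size $O(N\log N)$. Let $C,D\ge2$ be integers.

**Lemma 4.** *Let $\gamma_i\in[0,2C]$ for $i\in I$ and $\delta_j\in[0,D]$ for $j\in J$ be integers, and let $N=|I|+|J|$. For $\mu,\nu\ge0$ with equal sums, let $\operatorname{val}(\mu,\nu)$ be the maximum of $\sum\gamma_i\delta_jw_{ij}$ over matrices $w\ge0$ with row sums $\mu$ and column sums $\nu$. The set of such $(\mu,\nu)$, together with $\eta\le\operatorname{val}(\mu,\nu)$, has an extended formulation of size $O(N\log N\log C\log D)$.*

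*Proof.* Number both sequences from 1 in nondecreasing order, and put $\gamma_0=\delta_0=0$. Define

$$g_a=\gamma_a-\gamma_{a-1},\quad h_b=\delta_b-\delta_{b-1},\quad \bar\mu_a=\sum_{i\ge a}\mu_i,\quad\bar\nu_b=\sum_{j\ge b}\nu_j.$$

The objective equals $\sum_{a,b}g_ah_b\sum_{i\ge a,\,j\ge b}w_{ij}$, and each inner sum is at most $\min\{\bar\mu_a,\bar\nu_b\}$. All these bounds are attained when $w_{ij}$ is the length of $(\bar\mu_{i+1},\bar\mu_i]\cap(\bar\nu_{j+1},\bar\nu_j]$. This is the classical greedy solution (Hoffman 1963).

Let $A_p$ be the set of indices $a$ for which bit $p$ of $g_a$ is 1. Define $B_q$ from the $h_b$ in the same way. Then

$$\operatorname{val}(\mu,\nu)=\sum_{p,q}2^{p+q}\sum_{a\in A_p}\sum_{b\in B_q}\min\{\bar\mu_a,\bar\nu_b\}.\tag{4}$$

For a vector $\zeta$, let $\Pi(\zeta)=\sum_{i<j}\min\{\zeta_i,\zeta_j\}$. The inner double sum in (4) equals

$$\Pi(\bar\mu_{A_p},\bar\nu_{B_q})-\Pi(\bar\mu_{A_p})-\Pi(\bar\nu_{B_q}),$$

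where the first argument is a concatenation. The last two terms are linear in $(\mu,\nu)$, because $\bar\mu$ and $\bar\nu$ are nonincreasing.

By the rearrangement inequality, $\Pi(\zeta)$ is the minimum of $\sum_i(\pi_i-1)\zeta_i$ over $\pi$ in the permutahedron. Write this linear program with Goemans's formulation and take its dual, in which $\zeta$ appears only on the right-hand side. This gives a formulation of $\{(\zeta,\tau):\tau\le\Pi(\zeta)\}$ of size $O(N\log N)$. One copy for each of the $O(\log C\log D)$ pairs $(p,q)$ proves the lemma. □

**Theorem 5.** *Suppose the demands are integers with total at most $D$, and $c$ is integral with $|c^k_t|\le C$. Then $\mathcal Q(c)$ has an extended formulation of size $O(n^m\log^2n\log C\log D)$.*

*Proof.* Halve each chain recursively. Each split into an earlier part $I$ and a later part $J$ defines a *block*, which consists of all arcs from $I$ to $J$. The blocks partition the arcs, and $\sum(|I|+|J|)=O(n\log n)$ on each chain.

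For each block of a $k$-chain, introduce $(\mu,\nu,\eta)$ as in Lemma 4, with $\gamma_t=C-c^k_t$ and $\delta_{t'}=D_{t'}$. Give the sources nonnegative supplies that sum to 1. Impose flow conservation at every node except the sink, counting the $\mu$ variables as outflow and the $\nu$ variables as inflow. Require $y^k_t$ to be at most 1 and at least the sum of $\mu_t$ over all blocks of $k$-chains with $t\in I$. Finally, impose

$$\theta\ge\sum_{\text{blocks}}\Big(\sum_{t'\in J}(P+C)D_{t'}\nu_{t'}-\sum_{t\in I}(P+c^k_t)D_t\mu_t-\eta\Big).\tag{5}$$

The variable cost in (3) equals $(P+C)D_{t'}-(P+c^k_t)D_t-\gamma_t\delta_{t'}$. Hence a unit arc flow $w$, with its row and column sums and $\eta=\sum\gamma_t\delta_{t'}w_{tt'}$ in each block, makes the right-hand side of (5) equal to its variable cost.

Conversely, take a solution of the system and choose a maximizing matrix in each block. These matrices form a unit flow with variable cost at most $\theta$ and setups at most $y$. Unit flows are convex combinations of paths, so by Lemma 1 the system projects onto $\mathcal Q(c)$. Summing the bound of Lemma 4 over all blocks gives the size. □

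## 3. Valid Inequalities

### 3.1. Two-Echelon Inequalities for Three Periods

Let $m=2$ and $0\le k\le l\le n$. Choose $T_1\subseteq[1,k]$, $[k+1,l]\subseteq T_2\subseteq[1,l]$, and $T_3\subseteq T_2$. For $j\in T_2$, let $\psi_j=d^2_{jj'}$, where $[j,j']$ is the longest interval in $T_2$ starting at $j$. Put $\psi_j=0$ for $j\notin T_2$. Zhang et al. (2012, Theorem 2) prove the validity of

$$\sum_{j\in[1,k]\setminus T_1}x^1_j+\sum_{j\in T_1}(d^1_{jk}+d^2_{jl}-\psi_j)y^1_j+\sum_{j\in T_2\setminus T_3}x^2_j+\sum_{j\in T_3}\psi_jy^2_j\ge d^1_{1k}+d^2_{1l}.\tag{6}$$

We prove their conjecture under the positivity assumption that they use in their facet analysis.

**Theorem 6.** *For $m=2$, $n=3$, and positive demands, the linear relaxation of (1)–(2) together with the inequalities (6) describes $\operatorname{conv}(\mathcal S)$.*

*Proof.* See Appendix A. □

### 3.2. A Face That Stores One Number per Echelon

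For the rest of §3, all demands equal 1. We construct a face on which each echelon stores a number in the timing of its setups. Small shifts of these setups carry information between echelons.

Take integers $W,H,R\ge2$, and put

$$\kappa=2mH,\qquad L=\kappa W,\qquad\Lambda=(m+1)L.$$

Let $n\ge(R+1)\Lambda$. *Round* $r\in[0,R]$ consists of periods $r\Lambda+1,\dots,(r+1)\Lambda$, except that round $R$ extends to period $n$. For $r\ge1$, *window* $(k,r)$ consists of the periods $r\Lambda+(k-1)L+1+z$ with *offset* $z\in[0,L-1]$. Write $z=\kappa u+\rho$ with $0\le\rho<\kappa$.

We also choose the following data:

- A set $\mathcal A\subseteq[2,R-1]$ of *active* rounds, no two of them consecutive.
- A round $r_0\in[1,R-1]$ with $r_0,r_0+1\notin\mathcal A$.
- For each window of an active round, a nonempty set of *allowed* pairs $(u,\rho)$ with $\rho<H$.

In the other windows, the allowed pairs are those with $\rho=0$.

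In a *regular plan*, echelon $k$ has a setup in period 1, a setup at one allowed offset $z^k_r=\kappa u^k_r+\rho^k_r$ in each window $(k,r)$, and no other setup. Its demand in period $t$ is routed through the setups of echelons $1,\dots,k$ in a single round, namely the last round whose echelon-$k$ setup is not after $t$.

For $r\in[1,R-1]$, the order of echelon $j$ in round $r$ is therefore $(m-j+1)\Lambda+\Delta^j_r$, where

$$\Delta^j_r=\sum_{k\ge j}(z^k_{r+1}-z^k_r).$$

Let $x_z,y_z$ denote the echelon-$j$ variables at offset $z$ of window $(j,r)$. For any function $\gamma$, regular plans satisfy

$$\gamma(z^j_r)=\sum_z\gamma(z)y_z,\qquad \gamma(z^j_r)\Delta^j_r=\sum_z\gamma(z)\big(x_z-(m-j+1)\Lambda y_z\big),\tag{7}$$

where the second identity requires $r<R$. We use (7) to read the left-hand sides as linear functions of $(x,y)$.

A regular plan is *consistent* if

1. $u^k_{r+1}=u^k_r$ for all $k$ and all $r\in[1,R-1]$, except possibly for $(k,r)=(1,r_0)$; and
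2. $\sum_k\rho^k_r=H-1$ for every $r\in\mathcal A$.

**Proposition 7.** *Given the data above, one can compute in $O(n)$ time positive integer vectors $c,f$ and an integer $\Gamma$, all of magnitude $n^{O(1)}$, such that*

$$\Phi(x,y)=c\cdot x+f\cdot y-\Gamma$$

*is $0$ at every consistent plan and at least $1$ at every other extreme point of $\operatorname{conv}(\mathcal S)$.*

*Proof.* See Appendix B. □

A first consequence concerns the exponent in Theorem 3. The strong exponential time hypothesis (Impagliazzo and Paturi 2001) implies that satisfiability of CNF formulas with $N$ variables cannot be decided in time $2^{(1-\varepsilon)N}$ times a polynomial in the formula length, for any $\varepsilon>0$.

**Corollary 8.** *Under this hypothesis, $m$-ULS with unit demands and polynomially bounded integer costs has no $O(n^{m-\varepsilon})$ algorithm for any $\varepsilon>0$.*

*Proof.* Take a formula with $N$ variables and $p$ clauses. As in Williams (2005), split the variables into $m$ nearly equal groups. Let $u^k$ encode an assignment to group $k$, with $W=2^{\lceil N/m\rceil}$. Put $H=2$, $\mathcal A=\{2,4,\dots,2p\}$, $r_0=2p+1$, and $R=2p+2$.

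In window $(k,2i)$, allow every pair $(u,0)$, and allow $(u,1)$ if assignment $u$ to group $k$ satisfies clause $i$. A consistent plan exists, and so the optimal cost is $\Gamma$, exactly when the formula is satisfiable. We may take $n=O(pW)$ and assume $\varepsilon\le1$. The algorithm would then decide satisfiability in time $2^{(1-\varepsilon/m)N}$ times a polynomial. □

### 3.3. Threshold Inequalities

Take integers $q\ge2$ and $\ell\ge1$, and specialize the construction to

$$W=q^\ell,\quad K=(m-1)\ell,\quad H=q^2,\quad r_0=2K^2+1,\quad R=4K^2+2.$$

The active rounds are $2j$ and $r_0+2j$ for $j\in[1,K^2]$. Assign to each pair $(i,i')\in[1,K]^2$ its own active round before $r_0$ and its own active round after $r_0$.

Let $w=(w_1,\dots,w_K)$ list the base-$q$ digits of $u^2,\dots,u^m$. In the two rounds of $(i,i')$, allow all pairs with $\rho<H$ at echelon 1. At echelon $k\ge2$, allow for each value of $u^k$ only

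$$\rho=q\,w_i\,\mathbf 1[\text{digit }i\text{ belongs to }u^k]+w_{i'}\,\mathbf 1[\text{digit }i'\text{ belongs to }u^k].$$

Condition 2 then reads $\rho^1_r=q^2-1-qw_i-w_{i'}$.

Consistent plans thus correspond bijectively to the triples $(\alpha,\alpha',w)\in[0,W-1]^2\times[0,q-1]^K$. Here $\alpha$ is the value of $u^1_r$ for $r\le r_0$, and $\alpha'$ is its value for $r>r_0$.

For a tuple $B=(B_1,\dots,B_K)$ of subsets of $[0,q-1]$, define

$$h(w,B)=|\{i:w_i\in B_i\}|,\qquad F_B(w)=(h(w,B)-1)^2.$$

Note that $0\le F_B\le K^2$. This square is the unique-disjointness function used by de Wolf (2003) and Fiorini et al. (2015).

**Proposition 9.** *For every $B$ and all $s,s'\in[0,W-1]$, there are linear functions $\Xi_1(y)$ and $\Xi_2(x,y)$ whose values at the consistent plan $(\alpha,\alpha',w)$ are*

$$\Xi_1=\mathbf 1[\alpha=s]\,F_B(w),\tag{8}$$

$$\Xi_2=\big(\mathbf 1[\alpha=s]-\mathbf 1[\alpha'<s']\big)\big(K^2(\alpha'-s')+F_B(w)\big).\tag{9}$$

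*For sufficiently large $M>0$, the inequalities $\Xi_1+M\Phi\ge0$ and $\Xi_2+M\Phi\ge0$ are valid for $\mathcal S$.*

*Proof.* The echelon-1 offsets in the two rounds of $(i,i')$ determine $(\alpha,w_i,w_{i'})$ and $(\alpha',w_i,w_{i'})$, respectively. By (7), every function of either triple is linear in $y$ on consistent plans.

The function $F_B$ is a sum of functions of two digits each. This accounts for (8), and for every term of (9) except $K^2\,\mathbf 1[\alpha=s]\,\alpha'$. Since $\alpha'=\alpha+\Delta^1_{r_0}/\kappa$, the second identity in (7) accounts for that term.

Expression (8) is nonnegative. In (9), both factors are nonnegative if $\alpha'\ge s'$, and both are nonpositive if $\alpha'<s'$. So both inequalities hold at consistent plans. At the finitely many other extreme points $\Phi\ge1$, so they hold there for large $M$. □

We call $\Xi_2+M\Phi\ge0$ the *threshold inequality* $(s,s',B)$.

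## 4. The Size of Extended Formulations

### 4.1. Lower Bounds

We use the rectangle bound of Yannakakis (1991). Take points of a polyhedron as rows and valid inequalities as columns. A *rectangle* is the product of a set of rows and a set of columns. If the polyhedron has an extended formulation with $N$ inequalities, then the set of pairs with positive slack is a union of $N+1$ rectangles.

To see this, fix a lifting of each point. By Farkas' lemma, each valid inequality has slack $\lambda_0+\sum_i\lambda_i\sigma_i$, where $\lambda\ge0$ and the $\sigma_i$ are the slacks of the formulation. Each of these $N+1$ terms is positive exactly on a rectangle.

The next lemma uses the sunflower lemma of Erdős and Rado (1960): among more than $K!(p-1)^K$ distinct sets of size $K$, there are $p$ sets whose pairwise intersections all equal one core. Lovett et al. (2022) use sunflowers in a similar way in communication complexity.

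**Lemma 10.** *Suppose a family of rectangles covers all pairs $(w,B)$ with $h(w,B)=0$ and no pair with $h(w,B)=1$. Then it has at least $q^K/(4K^3\ln(2q))^K$ members.*

*Proof.* We may assume that there are at most $q^K$ members. Identify $w$ with the set $\{(i,w_i):i\in[1,K]\}$, and identify $B$ with $\{(i,a):a\in B_i\}$. Choose $B$ at random, including each element independently with probability $1/(2K)$.

Each $w$ has $\Pr[h(w,B)=0]\ge1/2$. We can therefore assign $w$ to a member $\mathcal W\times\mathcal B$ with $w\in\mathcal W$ and

$$\Pr[B\in\mathcal B,\ h(w,B)=0]\ge\frac1{2q^K}.\tag{10}$$

Let $p=\lfloor4K\ln(2q^K)\rfloor+1$. Suppose that more than $K!(p-1)^K$ rows are assigned to one member. Then $p$ of them form a sunflower. Removing the core leaves $p$ disjoint nonempty petals.

Let $w$ be one of these rows. If $B\in\mathcal B$ and $h(w,B)=0$, then $B$ misses the core. It then cannot meet a petal in exactly one element, since the rectangle contains no pair with $h=1$.

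Each petal is met in exactly one element with probability at least $\frac1{2K}(1-\frac1{2K})^{K-1}\ge\frac1{4K}$, independently of the other petals. The probability in (10) is thus at most $e^{-p/(4K)}<1/(2q^K)$, a contradiction. Hence each member receives at most $K!(p-1)^K\le(4K^3\ln(2q))^K$ of the $q^K$ rows. □

**Theorem 11.** *Fix $m\ge2$, let all demands equal 1, and let $n$ be sufficiently large.*

*(a) Every extended formulation of $\operatorname{conv}(\mathcal S)$ has at least $n^{m+1}\,2^{-O(\sqrt{\log n\log\log n})}$ inequalities.*

*(b) There is a positive integer vector $c$ with entries $n^{O(1)}$ such that every extended formulation of $\mathcal Q(c)$ has at least $n^{m}\,2^{-O(\sqrt{\log n\log\log n})}$ inequalities.*

*Proof.* Use the construction of §3.3, with $q$ and $\ell$ chosen below. Let $N$ be the number of inequalities in the formulation.

(a) Take the consistent plans as rows and the threshold inequalities as columns. The slacks are given by (9). Call a pair *critical of class $(s,s')$* if its row is $(s,s',w)$, its column is $(s,s',B)$, and $h(w,B)=0$. Critical pairs have slack 1.

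A rectangle of positive slacks cannot contain critical pairs of two different classes $(s,s')$ and $(t,t')$:

- If $s\ne t$, we may assume $s'\ge t'$. Both indicators in (9) are 0 for the row of the first pair and the column of the second.
- If $s=t$, we may assume $s'<t'$. Both indicators are 1 for that row and column.

In either case the rectangle would contain a zero slack.

On the rows $(s,s',w)$ and columns $(s,s',B)$ of a single class, the slack is $F_B(w)$. Lemma 10 therefore applies to each of the $W^2$ classes separately. Since $q^K=W^{m-1}$, we obtain

$$N+1\ge\frac{W^{m+1}}{(4K^3\ln(2q))^K}.\tag{11}$$

(b) Take $c,f,\Gamma$ from Proposition 7. As rows, use the points $(y,c\cdot x)$ of the consistent plans with $\alpha'=0$. As columns, use the inequalities

$$\Xi_1(y)+M(\theta+f\cdot y-\Gamma)\ge0,$$

which are valid for $\mathcal Q(c)$ by Proposition 9. The slacks are given by (8), so a rectangle of positive slacks involves only one value of $\alpha=s$. Applying Lemma 10 to each of the $W$ values gives (11) with $W^m$ in place of $W^{m+1}$.

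It remains to choose the parameters. The construction requires

$$n\ge(R+1)\Lambda=2m(m+1)(4K^2+3)\,q^{\ell+2}.$$

Let $\ell=\lceil\sqrt{\log n/\log\log n}\,\rceil$, and let $q$ be the largest integer that satisfies this requirement. For large $n$, we have $q\ge2$ and $\log q\le\sqrt{\log n\log\log n}$.

Since $2q$ violates the requirement, $n=O(\ell^2\,2^\ell q^2\,W)$. Also, $K\log(4K^3\ln(2q))=O(\ell\log\log n)$. Hence both $n/W$ and the denominator in (11) are $2^{O(\sqrt{\log n\log\log n})}$. □

### 4.2. Hierarchy of Formulations

The three strongest levels in the hierarchy of Zhang et al. (2012) are the convex hull, the multicommodity formulation, and the natural formulation with (6). By Theorem 6, they coincide for $n=3$ and positive demands.

For long horizons, Theorem 11(a) separates them by size. With unit demands, the $O(n^2)$ multicommodity formulation of 2-ULS cannot be made tight by adding $O(n^{3-\varepsilon})$ inequalities for any fixed $\varepsilon>0$, even with arbitrarily many new variables.

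The convex hull *bound* is nevertheless available at a smaller size. Consider a multi-item model in which items are linked only through their setup variables, such as the uncapacitated model with mode constraints of Zhang et al. (2012, §5.1). Replacing the convex hull of each item by its polyhedron $\mathcal Q(c)$ leaves the linear programming bound unchanged. For two echelons and polynomially bounded integer data, Theorem 5 gives this bound with size $O(n^2\log^4n)$ per item.

## 5. Conclusions

For fixed $m\ge2$, the smallest formulation of the convex hull of $m$-ULS has worst-case size $n^{m+1-o(1)}$. For the setup–cost polyhedron with polynomially bounded integer data, the exponent drops to $m$. The problem itself can be solved in $O(n^m)$ operations.

We have not tested the new formulation computationally, and its size bound inherits large constants from the sorting networks behind Goemans's theorem. We leave open whether the factor $\log C\log D$ can be removed from Theorem 5, whether the subpolynomial loss can be removed from Theorem 11, and whether Theorem 6 holds when some demands are zero.

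## Appendix A. Proof of Theorem 6

We represent a fractional point by subsets of the unit interval, in the manner of Zuckerberg (2016). The notation is local to this appendix.

Let $(x,y)$ satisfy the relaxation and (6). The inequalities (6) with $l=1$ give $y^1_1=y^2_1=1$. Put

$$(a,b,e,g)=(d^1_2,d^1_3,d^2_2,d^2_3),\qquad(p,q,r)=(y^1_2,y^1_3,y^2_2),$$

$$X=x^1_2-ap,\quad Z=x^2_2,\quad\sigma=x^2_3/g,\quad\beta=s^1_2=b+g\sigma-x^1_3,\quad\lambda=\frac{\beta-b(1-q)}g.$$

The relaxation gives

$$0\le\sigma\le y^2_3,\qquad0\le\beta\le b+g\sigma,\qquad Z\le(e+g)r,\qquad x^1_3\le(b+g)q.$$

After eliminating $x^1_1$ and $x^2_1$, we obtain the following instances of (6).

| $(k,l)$ | $T_1$ | $T_2$ | $T_3$ | Inequality | |
|---|---|---|---|---|---|
| (0,2) | ∅ | {1,2} | {2} | $Z\le er+g(1-\sigma)$ | (A1) |
| (3,3) | {3} | {3} | ∅ | $\lambda\ge0$ | (A2) |
| (2,2) | {2} | ∅ | ∅ | $X\le ep+g(1-\sigma)+\beta$ | (A3) |
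| (2,3) | {2} | {3} | ∅ | $X\le(e+g)p+\beta$ | (A4) |
| (2,3) | {2} | {2,3} | ∅ | $X\le Z+\beta$ | (A5) |
| (3,3) | {2} | ∅ | ∅ | $X\le(b+e+g)p$ | (A6) |
| (3,3) | {2} | {2} | {2} | $X\le(b+g)p+er$ | (A7) |
| (3,3) | {2} | {2} | ∅ | $X\le(b+g)p+Z$ | (A8) |
| (3,3) | {2} | {2,3} | ∅ | $X\le bp+Z+g\sigma$ | (A9) |
| (3,3) | {2,3} | {2,3} | ∅ | $X\le bp+Z+g\lambda$ | (A10) |

Define

$$\pi_0=\max\Big\{0,\ p-\sigma,\ p-\lambda,\ \frac{Z-e\min\{p,r\}}g\Big\},\qquad\pi=\min\{p,\,1-\sigma,\,\pi_0\}.$$

We claim that

$$X\le\min\{Z,\ ep+g\pi\}+\min\{\beta,\ (b+g)p-g\pi\}.\tag{A11}$$

There are four sums to check. Two of them are (A5) and (A6). The bound $X\le Z+(b+g)p-g\pi$ follows from (A6)–(A10) and $\pi\le\pi_0$. The bound $X\le ep+g\pi+\beta$ follows from (A4) if $\pi=p$, from (A3) if $\pi=1-\sigma$, and from (A5) if $\pi=\pi_0$.

Divide the unit interval into consecutive intervals $I_1,\dots,I_4$ of lengths

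$$\pi,\qquad p-\pi,\qquad1-\sigma-\pi,\qquad\sigma-p+\pi.$$

These lengths are nonnegative. We ignore endpoints and write $|\cdot|$ for length. Put $P=I_1\cup I_2$, $U=I_2\cup I_4$, and $\bar U=I_1\cup I_3$. By (A1) and $\beta\le b+g\sigma$, there are initial segments $A$ and $B$ of the unit interval with

$$e|A|+g|A\cap\bar U|=Z,\qquad b|B|+g|B\cap U|=\beta.$$

Suppose an initial segment neither contains $\bar U$ nor is contained in it. Then it contains $I_1$ and misses $I_4$. Moreover, $I_2$ and $I_3$ both have positive length, so $\pi=\pi_0$. We use this observation twice.

*First, $|A|\le r$.* If $A\subseteq\bar U$, then $|A|=Z/(e+g)\le r$. If $A\supseteq\bar U$, use (A1). Otherwise, $e|A|\le Z-g\pi_0\le er$.

*Second, $|B|\ge1-q$.* If $B\supseteq\bar U$, then $(b+g)(1-|B|)=x^1_3\le(b+g)q$. If $B\subseteq\bar U$, then $|B\cap U|=0\le\lambda$. Otherwise, $|B\cap U|\le p-\pi_0\le\lambda$. In the last two cases, $b|B|\ge\beta-g\lambda=b(1-q)$.

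Now draw a uniform point of the unit interval. For a real constant $0\le\tau\le1$, define random orders

$$\hat x^2_3=g\mathbf 1_U,\qquad\hat x^2_2=\mathbf 1_A(e+g\mathbf 1_{\bar U}),\qquad\hat x^1_3=(1-\mathbf 1_B)(b+g\mathbf 1_U),$$

$$\hat x^1_2=\tau\mathbf 1_P\big(a+\hat x^2_2+\mathbf 1_B(b+g\mathbf 1_U)\big).$$

Their setups are $\mathbf 1_U$, $\mathbf 1_A$, $1-\mathbf 1_B$, and $\mathbf 1_P$, respectively. Set up both echelons in period 1, and order the remaining quantities there. Every outcome lies in $\mathcal S$, and the mean setup vector is at most $y$.

The means of $\hat x^2_3$, $\hat x^2_2$, and $\hat x^1_3$ are $x^2_3$, $x^2_2$, and $x^1_3$. Because $P$, $A$, and $B$ are initial segments, the mean of $\hat x^1_2$ is $\tau(ap+Y)$, where $Y$ is the right-hand side of (A11). By (A11), some $\tau$ makes this mean equal to $x^1_2$. The mean period-1 orders then agree with $x$ by (1). Finally, raising the setups to $y$ preserves membership in $\operatorname{conv}(\mathcal S)$ by Lemma 1. □

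## Appendix B. Proof of Proposition 7

We enforce regularity, condition 1, and condition 2 in turn, and then combine the resulting functions.

**Regularity.** Let $r(t)$ be the round of period $t$. Put $\bar c^k_t=R+1-r(t)$ and

$$\Gamma_0=\sum_{k,t}k\big(R+1-r(t)\big)+m+RL\sum_kk^2.$$

Let $\bar f^k_1=1$. Let $\bar f^k_t=k(L-z)$ if $t$ has an allowed offset $z$ in a window of echelon $k$. Let $\bar f^k_t=\Gamma_0+1$ otherwise. Define $\Psi=\bar c\cdot x+\bar f\cdot y-\Gamma_0$.

A point of $\mathcal S$ with a setup of the last kind has $\Psi>0$. Consider any other point, and decompose its flow into paths. The unit demanded at echelon $k$ in period $t$ costs at least $k(R+1-r(t))$. It costs at least $k$ more if echelon $k$ has had no setup in round $r(t)$ by period $t$, because all $k$ of its orders then lie in earlier rounds.

Charge these surcharges of $k$ to window $(k,r(t))$, and charge each window its own setup costs. If the first setup in window $(k,r)$ has offset $z$, the charge is at least

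$$k\big((k-1)L+z\big)+k(L-z)=k^2L,$$

with equality exactly when the window has no second setup. If the window has no setup, the charge is at least $k\Lambda>k^2L$. The period-1 setups are forced and cost $m$.

Hence $\Psi\ge0$ on $\mathcal S$. Equality holds exactly when each window has one setup and every unit attains its cost bound. These are the regular plans.

**Condition 1.** For $j\in[1,m]$, use (7) to define the linear function

$$\Theta_j=\sum_r\Big(\kappa(u^j_{r+1})^2-\kappa(u^j_r)^2-2u^j_r\Delta^j_r\Big).$$

The sum runs over $r\in[1,R-1]$, with $r_0$ omitted when $j=1$.

Take a regular plan that satisfies condition 1 at all echelons $k>j$. Put $\delta_r=u^j_{r+1}-u^j_r$ and $\epsilon_r=\sum_{k\ge j}\rho^k_r$. Then $\Delta^j_r=\kappa\delta_r+\epsilon_{r+1}-\epsilon_r$, and the $r$th summand equals

$$\kappa\delta_r^2+2\delta_r\epsilon_{r+1}-2\big(u^j_{r+1}\epsilon_{r+1}-u^j_r\epsilon_r\big).$$

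The last terms telescope to zero, because rounds $1$, $r_0$, $r_0+1$, and $R$ are inactive. Since $0\le2\epsilon_{r+1}<\kappa$ and $\delta_r$ is an integer, $\Theta_j\ge0$. Equality holds exactly when condition 1 holds at echelon $j$.

**Condition 2.** Use (7) to define the affine function

$$\Theta_0=\sum_{r\in\mathcal A}\Big((H-1)^2-\sum_j\big(2\rho^j_r\Delta^j_r+(\rho^j_r)^2+2(H-1)\rho^j_r\big)\Big).$$

Take a regular plan that satisfies condition 1. For $r\in\mathcal A$, round $r+1$ is inactive and $r\ne r_0$, so $\Delta^j_r=-\sum_{k\ge j}\rho^k_r$. Therefore

$$\Theta_0=\sum_{r\in\mathcal A}\Big(\sum_k\rho^k_r-(H-1)\Big)^2.$$

This is nonnegative, and it vanishes exactly when condition 2 holds.

**Combination.** All these functions have integer coefficients, so they take integer values at the extreme points of $\operatorname{conv}(\mathcal S)$. They all vanish at consistent plans. At any other extreme point, the sequence $\Psi,\Theta_m,\dots,\Theta_1,\Theta_0$ has a nonzero entry, and its first nonzero entry is positive.

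The coefficients of the $\Theta_j$ and their values on $\mathcal S$ are $O(n^4)$ in absolute value. Choose an integer $M_0=O(n^4)$ that exceeds all of these absolute values, and set

$$\Phi=M_0^{m+1}\Psi+\sum_{j=0}^mM_0^j\,\Theta_j.$$

The first nonzero entry of the sequence determines the sign of $\Phi$. So $\Phi=0$ at consistent plans, and $\Phi\ge1$ at all other extreme points.

Every variable has coefficient at least 1 in $\Psi$, and hence a positive coefficient in $\Phi$. There are $O(n)$ coefficients, each of magnitude $n^{O(1)}$, and together with $\Gamma$ they can be computed in $O(n)$ time. □

## References

Ahmed S, He Q, Li S, Nemhauser GL (2016) On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM J. Optim.* 26(4):2059–2079.

Barany I, Van Roy T, Wolsey LA (1984) Uncapacitated lot-sizing: The convex hull of solutions. *Math. Programming Stud.* 22:32–43.

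de Wolf R (2003) Nondeterministic quantum query and communication complexities. *SIAM J. Comput.* 32(3):681–699.

Eppen GD, Martin RK (1987) Solving multi-item capacitated lot-sizing problems using variable redefinition. *Oper. Res.* 35(6):832–848.

Erdős P, Rado R (1960) Intersection theorems for systems of sets. *J. London Math. Soc.* 35:85–90.

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62(2):Article 17.

Goemans MX (2015) Smallest compact formulation for the permutahedron. *Math. Programming* 153(1):5–11.

Hoffman AJ (1963) On simple linear programming problems. *Proc. Sympos. Pure Math.* 7:317–327.

Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. *J. Comput. System Sci.* 62(2):367–375.

Lovett S, Meka R, Mertz I, Pitassi T, Zhang J (2022) Lifting with sunflowers. *Proc. 13th Innovations in Theoretical Computer Science Conf.*

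Melo RA, Wolsey LA (2010) Uncapacitated two-level lot-sizing. *Oper. Res. Lett.* 38(4):241–245.

Wagelmans A, van Hoesel S, Kolen A (1992) Economic lot sizing: An $O(n\log n)$ algorithm that runs in linear time in the Wagner–Whitin case. *Oper. Res.* 40(1):S145–S156.

Wagner HM, Whitin TM (1958) Dynamic version of the economic lot size model. *Management Sci.* 5(1):89–96.

Williams R (2005) A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348(2–3):357–365.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43(3):441–466.

Zangwill WI (1968) Minimum concave cost flows in certain networks. *Management Sci.* 14(7):429–450.

Zangwill WI (1969) A backlogging model and a multi-echelon model of a dynamic economic lot size production system—A network approach. *Management Sci.* 15(9):506–527.

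Zhang M, Küçükyavuz S, Yaman H (2012) A polyhedral study of multiechelon lot sizing with intermediate demands. *Oper. Res.* 60(4):918–935.

Zhao M, Zhang M (2020) Multiechelon lot sizing: New complexities and inequalities. *Oper. Res.* 68(2):534–551.

Zuckerberg M (2016) Geometric proofs for convex hull defining formulations. *Oper. Res. Lett.* 44(5):625–629.
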